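# On the Exact Price of Discrimination Power for Active Learning Measures in Version Space Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses need not predict the answer to every query, a query selection measure (QSM) may prefer a query that is outperformed, answer by answer, by another one. Rodler (2017) formalized this by the discrimination preference order (DPO) and gave sufficient conditions under which linearly penalized QSMs satisfy it. We replace these by necessary and sufficient conditions, for every concave uncertainty function and every prior. We then show that penalization is inherently expensive. With $n$ hypotheses, DPO-compliant linear penalties on entropy or the Gini index can multiply the worst-case number of queries by $\Theta(n/\log n)$, and no penalty of any shape avoids a factor $\Omega(\sqrt n)$. In contrast, a parameter-free harmonic measure satisfies the DPO for all priors, has a factor $O(\log n)$, and gives up at most $\log_2(5/4)$ bits of information gain per query. Both guarantees are best possible.

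## 1 INTRODUCTION

In *active learning*, a learner narrows down a set of candidate hypotheses, the *version space*, by putting queries to an oracle. The next query is usually the one that optimizes a *query selection measure (QSM)*. In applications such as model-based diagnosis [3], a hypothesis may predict no answer to a query, and it then survives either outcome. Standard QSMs, information gain included, may in this situation choose a query although another one eliminates at least the same hypotheses for each answer, and more for one of them.

Rodler [10, 11] introduced the *discrimination preference order (DPO)* to capture this defect. He repaired the measures $\mathsf{ENT}$, $\mathsf{EMCa}$ and $\mathsf{SPL}$ by penalizing non-predicting hypotheses with a weight $z$. His central result [11, Prop. 5] includes the following guarantees:

- $\mathsf{ENT}_z$ satisfies the DPO if all answer probabilities exceed $t>0$ and $z\ge\max\{\frac12\log_2\frac{1-t}{t},1\}$.
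- $\mathsf{EMCa}_z$ satisfies the DPO, and is superior to every $\mathsf{ENT}_s$, if $z\ge2$.
- $\mathsf{SPL}_z$ satisfies the DPO iff $z>1$.

To our knowledge, these are still the best results on DPO compliance. The later comparison [12] is empirical and uses only queries for which all hypotheses make a prediction. So it has been open how large a penalty is necessary, and how much harm it does.

Query cost has been studied independently of the DPO. Maximizing the number of hypotheses eliminated by the worse answer is within a logarithmic factor of the optimal worst-case cost [4, 5], but this rule ignores probabilities. Expected cost with random unpredicted answers is treated in [6].

**Contributions.** In this paper we
**(1)** determine the exact DPO threshold for $z$, for every prior and every concave uncertainty function,
**(2)** settle exactly when $\mathsf{EMCa}_r$ is superior to $\mathsf{ENT}_s$,
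**(3)** characterize the nonlinear penalties that work for all priors and introduce the parameter-free measure $\mathsf{HM}$,
**(4)** find the least loss of gain that DPO compliance entails and show that $\mathsf{HM}$ attains it,
**(5)** prove tight bounds on the query overhead of linear penalties, of arbitrary penalties and of $\mathsf{HM}$, and
**(6)** extend the optimal loss bound to queries with any number of answers.
Tab. 1 summarizes the results for binary queries.

*Table 1: Here $p_1\le p_2$ are the two smallest hypothesis probabilities. Loss (Def. 3) is relative to information gain ($H$) or Gini gain ($\Gamma$), both of which range over $[0,1]$. Overhead is defined in Def. 4. In the first two rows, loss and overhead hold for every DPO-compliant way of choosing $z$.*

| QSM | satisfies the DPO | loss | overhead |
|---|---|---|---|
| $\mathsf{ENT}_z$ | iff $z>z^*_H(p)=\frac12\log_2\frac1{p_2}+O(1)$ | $1$ ($H$) | $\Theta(n/\log n)$ |
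| $\mathsf{EMCa}_z$ | iff $z>2-4p_1-p_2$ | $\ge\frac12$ ($\Gamma$) | $\Theta(n/\log n)$ |
| entropy, least penalty | always | $\log_2\frac54$ ($H$), optimal | $\Omega(\sqrt n)$ |
| Gini, least penalty | always | $\frac14$ ($\Gamma$), optimal | $\Theta(\sqrt n)$ |
| $\mathsf{HM}$ | always | optimal for both | $\Theta(\log n)$, optimal |

## 2 PRELIMINARIES

We use the setting of [11]. Let $V$ be a finite set of hypotheses and $p$ a positive probability distribution on $V$. A query $Q$ partitions $V$ into $\langle V_Q^+,V_Q^-,V_Q^0\rangle$, the hypotheses that predict answer $1$, answer $0$ and nothing. Answer $1$ eliminates $V_Q^-$, and answer $0$ eliminates $V_Q^+$. The query is a *discriminating query (DQ)* iff $V_Q^+$ and $V_Q^-$ are non-empty, and *strong* iff $V_Q^0=\emptyset$. The learner selects among DQs. We write

$$a=p(V_Q^+),\qquad b=p(V_Q^-),\qquad c=p(V_Q^0),\qquad \mu=\min\{a,b\}.$$

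A non-predicting hypothesis counts half for each answer. So the probability of answer $1$ and that of the less likely answer are

$$q=a+c/2,\qquad x=\min\{q,1-q\}=\mu+c/2 .$$

Primed symbols refer to a query $Q'$. A QSM $m$ assigns a real number to each query and may depend on $(V,p)$. We orient all QSMs so that *larger is better*. Throughout, $\log$ means $\log_2$.

**Example:** Let $V=\{h_1,\dots,h_4\}$ with probabilities $0.001,\ 0.199,\ 0.3,\ 0.5$. Consider the following pool of DQs, of which only $Q_1$ is strong.

| | $V_Q^+$ | $V_Q^-$ | $V_Q^0$ | information gain |
|---|---|---|---|---|
| $Q_1$ | $\{h_2,h_3,h_4\}$ | $\{h_1\}$ | $\emptyset$ | $0.011$ |
| $Q_2$ | $\{h_3,h_4\}$ | $\{h_1\}$ | $\{h_2\}$ | $0.272$ |
| $Q_3$ | $\{h_4\}$ | $\{h_3\}$ | $\{h_1,h_2\}$ | $0.771$ |

## 3 ANALYSIS OF DPO-COMPLIANT MEASURES

**Definitions and Basic Properties.** The first two definitions restate notions of [11].

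**Definition 1.** $Q\prec_{\mathsf{DPO}}Q'$ ($Q$ is preferred to $Q'$) iff, possibly after interchanging the answers of $Q'$, we have $V_{Q'}^+\subseteq V_Q^+$ and $V_{Q'}^-\subseteq V_Q^-$, with at least one inclusion proper.

**Definition 2.** A QSM $m$ *satisfies* the DPO for $(V,p)$ iff $m(Q)>m(Q')$ for all DQs $Q\prec_{\mathsf{DPO}}Q'$, where all discriminating partitions of $V$ are admitted. It is *consistent* with the DPO iff the same holds with $\ge$. Either property holds *universally* iff it holds for every $(V,p)$.

A *failure* of $m$ is a tuple $(V,p,Q,Q')$ with DQs $Q\prec_{\mathsf{DPO}}Q'$ and $m(Q)\le m(Q')$. We call $m_1$ *superior* to $m_2$ iff the failures of $m_1$ form a proper subset of those of $m_2$.

If $Q\prec_{\mathsf{DPO}}Q'$, then $Q'$ arises by transferring some mass $d=c'-c>0$ to $V_Q^0$. Each transferred hypothesis shifts $q$ by half its mass, so

$$|x'-x|\le d/2. \tag{1}$$

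If both queries are DQs, transferring the hypotheses one at a time passes only through DQs. All concrete QSMs below are symmetric in the two answers. For them it therefore suffices to check the transfer of one hypothesis from $V_Q^+$ to $V_Q^0$.

**The Considered QSMs.** An *uncertainty function* is a continuous concave function $\varphi:[0,1]\to[0,1]$ with $\varphi(y)=\varphi(1-y)$, $\varphi(0)=0$ and $\varphi(\frac12)=1$. Its *linearly penalized* QSM is

$$\varphi_z(Q):=\varphi(q)-zc .$$

The main instances are the binary entropy $H$, the Gini function $\Gamma(y)=4y(1-y)$, and $\Lambda(y)=2\min\{y,1-y\}$. In the notation of [11], $H_z=-\mathsf{ENT}_z$ and $\Gamma_z=2\,\mathsf{EMCa}_z$. For uniform $p$, also $\Lambda_z=1-\mathsf{SPL}_z/|V|$. We identify the corresponding QSMs.

We will use the standard inequalities

$$\Lambda\le\Gamma\le H. \tag{2}$$

The first is immediate. For the second, note that $1-H(\frac{1-u}2)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)\ln2}$. The coefficients are positive and sum to $1$, so the series is at most $u^2=1-\Gamma(\frac{1-u}2)$.

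**Exact Compliance with the DPO.** Compliance turns out to depend on just two probabilities.

**Proposition 1.** *Let $\varphi$ be an uncertainty function, let $|V|\ge3$, and let $p_1\le p_2$ be the probabilities of the two least likely hypotheses. Put*

$$z_\varphi^*(p):=\frac{\varphi(p_1+p_2/2)-\varphi(p_1)}{p_2}.$$

*Then $\varphi_z$ satisfies the DPO for $(V,p)$ iff $z>z^*_\varphi(p)$. It is consistent with the DPO iff $z\ge z_\varphi^*(p)$. Moreover,*

$$\tfrac12\log\tfrac1{3p_2}\le z_H^*(p)\le\tfrac12\log\tfrac{2e}{p_2},\qquad z_\Gamma^*(p)=2-4p_1-p_2,\qquad z^*_\Lambda(p)=1 .$$

*Proof.* Let $\sigma(u,v)=\frac{\varphi(v)-\varphi(u)}{v-u}$ for $u<v$. By concavity, $\sigma$ is non-increasing in both arguments. Also $z_\varphi^*(p)=\frac12\sigma(p_1,y)$ for $y:=p_1+p_2/2$.

Let the DQ $Q'$ arise from $Q$ by transferring $h\in V_Q^+$, and put $u=b+c/2$. Then

$$\varphi_z(Q)-\varphi_z(Q')=p(h)\left[z-\tfrac12\sigma\big(u,\,u+p(h)/2\big)\right].$$

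Pick $\bar h\in V_Q^-$. We have $u\ge p(\bar h)\ge p_1$. Since $\bar h\ne h$,

$$u+\frac{p(h)}2\ \ge\ \frac{p(\bar h)+p(h)}2+\frac{p(\bar h)}2\ \ge\ y .$$

Hence the bracket is at least $z-z_\varphi^*(p)$. Equality holds if $Q$ is strong, $V_Q^-$ consists of the least likely hypothesis, and $h$ is the second least likely one. In that case $Q'$ is a DQ because $|V|\ge3$. This proves both equivalences.

As $|V|\ge3$, we have $y\le\min\{\frac12,\frac32p_2\}$. The values for $\Gamma$ and $\Lambda$ follow by substitution. For $H$, concavity gives

$$\log\frac1{3p_2}\le\log\frac{1-y}{y}=H'(y)\le\sigma(p_1,y)\le\sigma(0,p_2/2)\le\log\frac{2e}{p_2},$$

where the last step uses $H(v)\le v\log(e/v)$. ∎

To cover all DQs, the condition of [11] needs $t<p_1$, and hence $z>\frac12\log\frac{1-p_1}{p_1}$. The true threshold is governed by the *second* smallest probability, so it can be smaller by an unbounded factor. Prop. 1 also shows that no constant $z$ makes $\mathsf{ENT}_z$ universally consistent.

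**Example (cont'd):** We have $Q_1\prec_{\mathsf{DPO}}Q_2$, although $Q_2$ has the larger information gain. The condition of [11] demands $z>4.98$, and $\mathsf{ENT}_z$ then selects the nearly useless $Q_1$. By Prop. 1, $z=2.31$ already guarantees the DPO. With this value, $Q_3$ is selected. ∎

**Exact Superiority Between QSMs.** Next, we make the prior-independent statements of [11, Prop. 5] exact.

**Proposition 2.**
***(1)** Let $\varphi\in\{H,\Gamma\}$ and $0\le t<\frac12$. The inequality $\varphi_z(Q)>\varphi_z(Q')$ holds for all $(V,p)$ and all queries $Q\prec_{\mathsf{DPO}}Q'$ with $x,x'\ge t$, discriminating or not, iff $z\ge\varphi'(t)/2$. This bound is $\frac12\log\frac{1-t}t$ for $\mathsf{ENT}_z$ and $2-4t$ for $\mathsf{EMCa}_z$.*

***(2)** Let $r>0$ and $s\ge0$. Then $\mathsf{EMCa}_r$ is superior to $\mathsf{ENT}_s$ iff*

$$r\ \ge\ 2\,\frac{4^s-1}{4^s+1}. \tag{3}$$

*In no case is $\mathsf{ENT}_s$ superior to $\mathsf{EMCa}_r$.*

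*Proof.* For $x\in(0,\frac12)$, $\kappa\ge2$ and small $\varepsilon>0$, define the *$(x,\kappa)$-pair* as follows. The query $Q$ is strong with $(a,b)=(1-x,x)$. The query $Q'$ arises by transferring mass $(\frac\kappa2+1)\varepsilon$ from $V_Q^+$ and mass $(\frac\kappa2-1)\varepsilon$ from $V_Q^-$. At most four hypotheses are needed to realize this. We have $x'=x+\varepsilon$ and $d=\kappa\varepsilon$. So, for small $\varepsilon$, the pair is a failure of $\varphi_z$ if $\varphi'(x)>\kappa z$, and it is not a failure if $\varphi'(x)<\kappa z$.

Ad (1): Let $z\ge\varphi'(t)/2$, so that $z>0$. If $x'\le x$, then $\varphi(x')-\varphi(x)\le0<zd$. Otherwise, strict concavity and (1) give $\varphi(x')-\varphi(x)<\varphi'(t)(x'-x)\le zd$. Conversely, if $z<\varphi'(t)/2$, the $(x,2)$-pair with $x$ slightly above $t$ is a failure.

Ad (2): Let $L(u)=H'(\frac{1-u}2)=\log\frac{1+u}{1-u}$. This function is convex on $[0,1)$ with $L(0)=0$, so $L(u)/u$ is non-decreasing. For $r<2$, condition (3) says that $L(r/2)\ge2s$.

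Assume (3), take a failure of $\Gamma_r$, and put $u=1-x-x'\in[0,1)$. Then

$$4u(x'-x)=\Gamma(x')-\Gamma(x)\ge rd>0 .$$

Thus $x'>x$, and (1) yields $u\ge r/2$. In particular $r<2$. Jensen's inequality for the convex function $H'$ on $[x,x']$ gives

$$H(x')-H(x)\ \ge\ u(x'-x)\,\frac{L(u)}u\ \ge\ \frac{rd}4\cdot\frac{L(r/2)}{r/2}\ \ge\ sd .$$

So every failure of $\Gamma_r$ is a failure of $H_s$.

If (3) is false, then $r<2$, and some $u\in(r/2,1)$ has $L(u)<2s$. Since $\Gamma'(\frac{1-u}2)=4u>2r$, the $(\frac{1-u}2,2)$-pair is a failure of $\Gamma_r$ but not of $H_s$.

Finally, for any $r>0$ and $s\ge 0$, choose $\kappa>\max\{2,4/r\}$ and then $x$ with $H'(x)>\kappa s$. As $\Gamma'\le4<\kappa r$, the $(x,\kappa)$-pair is a failure of $H_s$ but not of $\Gamma_r$. This shows that the inclusion above is proper, and it proves the last claim. ∎

For instance, $\mathsf{EMCa}_r$ is superior to $\mathsf{ENT}=\mathsf{ENT}_1$ exactly from $r=6/5$ on.

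**Parameter-Free QSMs.** The dependence on the prior can be removed in two ways. One can bend the penalty, or one can evaluate the uncertainty among the predicting hypotheses only. For DQs, define

$$\varphi_*(Q):=\varphi(q)-\varphi(c/2),\qquad\qquad \mathsf{HM}(Q):=\frac{4ab}{a+b}=(1-c)\,\Gamma\Big(\frac a{1-c}\Big).$$

So $\mathsf{HM}$ is twice the harmonic mean of $a$ and $b$. Scaling by the predicting fraction $1-c$ is the device that C4.5 uses for missing attribute values [9]. Expanding $\Gamma_*$ gives $4ab$, a weighted form of the familiar count of separated pairs (cf. [1]). On strong queries, $H_*$, $\Gamma_*$ and $\mathsf{HM}$ all induce the same ranking as $\mathsf{ENT}$.

**Proposition 3.**
***(1)** Let $\varphi\in\{H,\Gamma\}$ and $g:[0,1)\to\mathbb R$. For the QSM $\varphi(q)-g(c)$, the following are equivalent: (i) it universally satisfies the DPO; (ii) it is universally consistent with the DPO; (iii) $g(c)-\varphi(c/2)$ is non-decreasing in $c$. In particular, $\varphi_*$ uses the pointwise least such penalty with $g(0)=0$.*

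***(2)** $\mathsf{HM}$ universally satisfies the DPO.*

*Proof.* Ad (1): Transferring mass $d$ from $V_Q^+$ to $V_Q^0$ lowers the QSM by

$$g(c+d)-g(c)-\Big[\varphi\big(b+\tfrac{c+d}2\big)-\varphi\big(b+\tfrac c2\big)\Big].$$

Among pairs of DQs, exactly the values $b,d>0$ and $c\ge0$ with $b+c+d<1$ occur. By strict concavity, the bracket is strictly smaller than its value at $b=0$. Hence (iii) implies (i), which implies (ii). Letting $b\to0$ shows that (ii) implies (iii).

Ad (2): The function $4/(1/a+1/b)$ is strictly increasing in both $a$ and $b$. ∎

The measures $H_*$, $\Gamma_*$ and $\mathsf{HM}$ are positive on DQs, and a non-DQ is never DPO-preferred to a DQ. If each non-DQ is given the value $-c$, they therefore satisfy the DPO over *all* queries.

**Loss of Gain.** A repair should disturb the original QSM as little as possible. This is asked for informally in [11], and we now quantify it. Let $\varphi\in\{H,\Gamma\}$. The original QSM is the *gain* $G:=\varphi_1$, which for $\varphi=H$ is the information gain of [3].

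**Definition 3.** The *loss* of $m$ is the supremum of $G(Q')-G(Q)$ over all $(V,p)$ and all DQs $Q,Q'$ with $m(Q)\ge m(Q')$.

In other words, the loss is the most gain that selecting from a pool by $m$ can forgo. Put $\Delta_\varphi:=\max_{0\le y\le1/2}(\varphi(y)-2y)$. Then $\Delta_H=\log\frac54\approx0.322$, attained at $y=\frac15$, and $\Delta_\Gamma=\frac14$, attained at $y=\frac14$.

**Proposition 4.** *Let $\varphi\in\{H,\Gamma\}$.*

***(1)** Every universally consistent QSM has loss at least $\Delta_\varphi$.*

***(2)** The QSMs $\varphi_*$ and $\mathsf{HM}$ have loss exactly $\Delta_\varphi$. Thus $\mathsf{HM}$ is optimal for both gains at once.*

***(3)** Let $z=z(V,p)$ be chosen in any way that makes $\varphi_z$ universally consistent. Then the loss of $\varphi_z$ is $1$ for $\varphi=H$, and at least $\frac12$ for $\varphi=\Gamma$.*

*Proof.* From $c=2x-2\mu$ we get $G(Q)=2\mu+\varphi(x)-2x$. With (2), this gives

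$$0<2\mu\le G(Q)\le2\mu+\Delta_\varphi . \tag{4}$$

Ad (1): Let $y$ attain $\Delta_\varphi$. On three hypotheses, take $Q\prec_{\mathsf{DPO}}Q'$ with

$$(a,b,c)=(1-\varepsilon,\varepsilon,0),\qquad(a',b',c')=(1-\varepsilon-2y,\varepsilon,2y).$$

Consistency forces $m(Q)\ge m(Q')$. The difference $G(Q')-G(Q)=\varphi(y+\varepsilon)-2y-\varphi(\varepsilon)$ tends to $\Delta_\varphi$ as $\varepsilon\to0$.

Ad (2): By part (1) and Prop. 3, only the upper bound remains. It suffices to show $m\le G\le m+\Delta_\varphi$, because $m(Q)\ge m(Q')$ then implies $G(Q')\le m(Q)+\Delta_\varphi\le G(Q)+\Delta_\varphi$.

For $\varphi_*$, we have $G-\varphi_*=\varphi(c/2)-c\in[0,\Delta_\varphi]$. For $\mathsf{HM}$, note that

$$2\mu\le\mathsf{HM}(Q)\le4\mu . \tag{5}$$

So $G\le\mathsf{HM}+\Delta_\varphi$ by (4). With $\theta=a/(1-c)$ we have $q=(1-c)\theta+c\cdot\frac12$. Concavity and (2) yield

$$G(Q)=\varphi(q)-c\ \ge\ (1-c)\varphi(\theta)\ \ge\ (1-c)\Gamma(\theta)=\mathsf{HM}(Q).$$

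Ad (3): Fix $\gamma\in(0,1)$ if $\varphi=H$, and $\gamma\in(\frac12,1)$ if $\varphi=\Gamma$. Take five hypotheses with probabilities $\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma-2\varepsilon,\varepsilon,\varepsilon$. For small $\varepsilon$, Prop. 1 forces $z\ge1/\gamma$.

Let $Q'$ set the first hypothesis against the second, with the others non-predicting. Let $Q$ be the strong query that sets the last hypothesis against all others. Then

$$\varphi_z(Q')=1-z\gamma\le0<\varphi(\varepsilon)=\varphi_z(Q),$$

while $G(Q')-G(Q)\to1-\gamma$ as $\varepsilon\to0$. Now let $\gamma$ tend to its lower limit. No loss exceeds $1$, since $0\le G\le1$. ∎

**Query Cost.** We turn from single selections to whole sessions. Let $W$ be a set of $n$ hypotheses that contains the target, and let $p$ be a prior on $W$. A pool is *separating* iff any two hypotheses predict opposite answers for some query in it.

The learner maintains the set $V\subseteq W$ of all surviving hypotheses, with $p$ restricted to $V$ and renormalized. It asks a DQ that maximizes $m$ until $|V|=1$. The oracle follows the target's predictions and is otherwise arbitrary. Every sequence of answers to DQs can occur, because some hypothesis survives it.

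**Definition 4.** For a separating pool, let $T_m$ be the largest number of queries this learner asks, over all targets, oracles and ways of breaking ties. Let $D$ be the least worst-case number of queries of any adaptive strategy. The *overhead* $\rho_n(m)$ is the maximum of $T_m/D$ over all separating pools, for the uniform prior on $n$ hypotheses.

Always $\log n\le D\le T_m\le n-1$. The lower bounds in Props. 6 and 7 count only initial runs of strong queries. They thus also hold for the Bayesian update of [3, 11], which halves the weights of non-predicting hypotheses.

The upper bounds rest on the following known argument (cf. [4, 5]). For $V\subseteq W$ and the unnormalized prior, put $P=p(V)$ and $R=P-\max_{h\in V}p(h)$.

**Proposition 5.** *If $|V|\ge2$, some query in the pool has $\min\{p(V_Q^+),p(V_Q^-)\}\ge R/D$.*

*Proof.* Fix $V$ and run an optimal strategy from the start. Answer each query $Q$ so that the lighter of $V_Q^+$ and $V_Q^-$ is eliminated. Within $D$ queries, at most one hypothesis remains. The eliminated part of $V$ then has weight at least $R$, so one of the lighter sides has weight at least $R/D$. ∎

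We first show that penalizing $V_Q^0$ is expensive, however it is done.

**Proposition 6.** *Let $\varphi\in\{H,\Gamma\}$.*

***(1)** If $z=z(V,p)$ makes $\varphi_z$ universally consistent, then $\rho_n(\varphi_z)=\Theta(n/\log n)$. The same holds for $\mathsf{SPL}_z$ with any fixed $z>1$.*

***(2)** Every universally consistent QSM of the form $m(Q)=\varphi(q)-g(V,p,V_Q^0)$, with $g$ arbitrary, has $\rho_n(m)=\Omega(\sqrt n)$.*

***(3)** The bound in (2) is tight: $\rho_n(\Gamma_*)\le2\sqrt n$.*

*Proof.* Write $N=|V|$. In parts (1) and (2), let $n$ be large. For $1\le s<n/4$, consider the separating pool that consists of

- all *peeling* queries, which are strong and have one or two hypotheses of $W$ predicting $0$, and
- all *sparse* queries, for which at most $2s$ hypotheses of $W$ predict an answer.

While $N\ge2s$, a strategy can set $s$ survivors against $s$ others, which eliminates $s$ of them. Afterwards it can split all survivors evenly. Hence

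$$D\le n/s+\lceil\log n\rceil .$$

Suppose that $m$ selects a peeling query whenever $N\ge n/2$. Answering $1$ then eliminates at most two hypotheses per query, so $T_m\ge n/4$. We establish this supposition for $s=\Theta(n)$ in (1) and for $s=\Theta(\sqrt n)$ in (2).

Ad (1): There is a constant $z_0>1$ such that $z\ge z_0$ whenever $N\ge n/2$. For $H$ and $\Gamma$, Prop. 1 permits $z_0=\frac32$. Let $s=\lfloor(1-1/z_0)n/4\rfloor$. A sparse query has $c\ge1-4s/n\ge1/z_0$, so its value is at most $1-zc\le0$. Peeling DQs exist and have positive value. This gives the lower bound. The upper bound follows from $T_m<n$ and $D\ge\log n$.

Ad (2): Let $s=\lfloor\sqrt n/3\rfloor$, let $N\ge n/2$, and let $Q$ be a sparse DQ. Then $V_Q^0\neq\emptyset$ and $(1-c)^2\le4s^2/N^2<1/N$. Pick $h\in V_Q^-$ and consider the DQs

$$S=\langle V\setminus\{h\},\ \{h\},\ \emptyset\rangle,\qquad Q'=\langle V\setminus(V_Q^0\cup\{h\}),\ \{h\},\ V_Q^0\rangle .$$

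Since $S\prec_{\mathsf{DPO}}Q'$, we have $m(Q')\le m(S)$. The queries $Q$ and $Q'$ carry the same penalty, so (2) gives

$$m(Q)-m(Q')=\varphi(q)-\varphi(q')\le1-\Gamma(q')=(a'-b')^2\le(1-c)^2<1/N .$$

Let $S_2$ be a peeling query that splits off two survivors. It carries the same penalty as $S$. As $2/N\le\frac15$ and $\varphi'(\frac15)\ge2$,

$$m(S_2)-m(S)=\varphi(2/N)-\varphi(1/N)\ge2/N .$$

Thus $m(S_2)>m(Q)$, and no sparse query is selected.

Ad (3): Give each hypothesis weight $1$, so that $R=N-1$. By Prop. 5, the query selected by $\Gamma_*=4ab$ has $|V_Q^+||V_Q^-|\ge(R/D)^2$. Each side has at most $R$ elements, so each has at least $R/D^2$. Every answer therefore multiplies $R$ by at most $1-1/D^2$.

If $D^2\ge n$, then $T_{\Gamma_*}/D\le\sqrt n$. Otherwise, $R\le D^2$ holds after at most $\lceil D^2\ln(n/D^2)\rceil$ queries, and at most $D^2$ queries follow. Using $\ln y\le y-1$, we obtain

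$$T_{\Gamma_*}\le1+D^2\big(1+2\ln(\sqrt n/D)\big)\le2D\sqrt n . \qquad ∎$$

The harmonic measure is not of the form in Prop. 6(2), and it escapes this barrier.

**Proposition 7.**
***(1)** For every separating pool and every prior with smallest probabilities $p_1\le p_2$,*

$$T_{\mathsf{HM}}\le1+(2D+1)\ln\frac1{p_1p_2}.$$

*For the uniform prior, $T_{\mathsf{HM}}\le1+2D\ln n$. Hence $\rho_n(\mathsf{HM})\le1+2\ln n$.*

***(2)** Every QSM that depends on a query only through $(a,b,c)$ has $\rho_n(m)\ge(1-o(1))\ln n$.*

*Proof.* Ad (1): By (5), the selected query has at least half the largest $\mu$ in the pool. By Prop. 5, either answer thus eliminates weight at least $R/(2D)$.

If a heaviest hypothesis of $V$ survives, $R$ drops by at least $R/(2D)$. Otherwise, $P$ drops by at least $\max\{P-R,\,R/(2D)\}\ge P/(2D+1)$. Neither $P$ nor $R$ ever increases. So each query multiplies $PR$ by at most $1-\frac1{2D+1}$. Initially $PR\le1$, and just before the last query $PR\ge p_1p_2$. This gives the first bound.

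For the uniform prior, each query multiplies $|V|-1$ by at most $1-\frac1{2D}$. This gives the second bound.

Ad (2): We adapt the idea of the tight examples for greedy set cover [7]. Let $W=\{1,\dots,n\}$ and $K=\lceil(\log n)^2\rceil$. The pool consists of the strong queries whose negative side is either a subset of a residue class modulo $K$, or an interval with some right end $j$ and at most $\lceil j/K\rceil$ elements. Testing the classes in turn and then bisecting shows $D\le K+\lceil\log n\rceil$.

Let $V=\{1,\dots,N\}$. Every negative side meets $V$ in at most $\lceil N/K\rceil$ elements. For intervals with $j>N$, this follows from $\lceil j/K\rceil-(j-N)\le\lceil N/K\rceil$. So every DQ ties with an interval that ends at $N$.

Select such an interval and answer $1$. The new version space is $\{1,\dots,N'\}$ with $N'\ge N-N/K-1$, that is, $N'+K\ge(1-\frac1K)(N+K)$. Consequently,

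$$T_m\ge(K-1)\ln\frac{n+K}{1+K}\ge(1-o(1))\,D\ln n . \qquad ∎$$

The remaining factor $2$ can be brought arbitrarily close to $1$. For $r\ge1$, let $\mathsf{HM}_r=2\big(\frac{a^{-r}+b^{-r}}2\big)^{-1/r}$. This measure is strictly increasing in $a$ and $b$, and

$$2\mu\le\mathsf{HM}_r\le\min\{\mathsf{HM},\,2^{1+1/r}\mu\}.$$

So the proofs above show that it universally satisfies the DPO, has optimal loss for both gains, and has overhead at most $1+2^{1/r}\ln n$.

The worst-case benchmark in Def. 4 cannot be replaced by expected cost under random answers. In that model, the DPO itself rules out a sublinear factor.

**Proposition 8.** *Suppose that the target is drawn from the prior and that unpredicted answers are independent fair coins. For every $n\ge3$ there are a prior and a separating pool on which some strategy needs fewer than $4$ queries in expectation, while every QSM that universally satisfies the DPO needs more than $n-2$.*

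*Proof.* Let $W=\{h_0,\dots,h_{n-1}\}$ with $p(h_0)=1-1/n$. For each $i\ge1$, the pool contains

$$S_i=\langle W\setminus\{h_i\},\{h_i\},\emptyset\rangle,\qquad S_i'=\langle W\setminus\{h_0,h_i\},\{h_i\},\{h_0\}\rangle .$$

Let the target be $h_0$. Whenever $S_i'$ is a DQ, so is $S_i$, and $S_i\prec_{\mathsf{DPO}}S_i'$. Hence the QSM asks only queries $S_i$, each of which eliminates one hypothesis. Its expected cost is at least $(1-1/n)(n-1)>n-2$.

Now consider the strategy that asks queries $S_i'$ as long as one of them is a DQ, and then finishes with one query $S_i$. For target $h_0$, each $S_i'$ leaves only $\{h_0,h_i\}$ with probability at least $\frac12$, so at most $3$ queries are expected. The other targets contribute at most $(n-1)/n$ to the expected cost. ∎

**Queries with Many Answers.** As in [3], let a query now split $V$ into classes $V_Q^1,\dots,V_Q^k$, which predict the answers $1,\dots,k$, and a non-predicting class $V_Q^0$. Denote their masses by $a_1,\dots,a_k,c$. Answer $i$ has probability $a_i+c/k$. A DQ has at least two non-empty predicting classes. Def. 1 carries over with a permutation of the answers. Def. 3 carries over with the information gain

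$$G=H(a_1+c/k,\dots,a_k+c/k)-c\log k .$$

The analogue of $\mathsf{ENT}_z$ is $G-(z-1)\,c\log k$. We compare it with

$$\mathsf{KE}(Q):=\sum_{i:\,a_i>0} a_i\log\frac{a_1+\dots+a_k}{a_i},$$

which is Körner's entropy [8] of the graph of hypothesis pairs that $Q$ separates.

**Proposition 9.** *For every $k\ge2$, $\mathsf{KE}$ universally satisfies the DPO and has loss*

$$\Delta_k=\log\big(1+(k-1)\,k^{-k/(k-1)}\big)<1 .$$

*No universally consistent QSM has smaller loss. For fixed $z>1$, the loss of $\mathsf{ENT}_z$ is at least $(1-1/z)\log k$.*

*Proof.* The function $\mathsf{KE}$ is continuous. Its derivative with respect to $a_i>0$ is $\log\frac{a_1+\dots+a_k}{a_i}$, which is positive when two of the masses are. Hence $\mathsf{KE}$ satisfies the DPO.

Let $Y$ be the answer, and let $Z$ indicate whether the target lies in $V_Q^0$. The chain rule for mutual information gives $G=\mathsf{KE}+I(Z;Y)$. For a fixed input distribution, mutual information is convex in the channel [2]. So, for fixed $c$, the term $I(Z;Y)$ is largest when $(a_i/(1-c))_i$ is a point mass. It then equals $H(y)-\lambda y$, where

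$$y=\frac{k-1}k\,c,\qquad\lambda=\frac k{k-1}\log k-\log(k-1)>0 .$$

As in the classical computation of the Z-channel capacity, differentiation shows that the maximum is $\log(1+2^{-\lambda})=\Delta_k<1$. It is attained at $y=1/(1+2^\lambda)<\frac12$, which corresponds to some $c^*\in(0,1)$. Thus $\mathsf{KE}\le G\le\mathsf{KE}+\Delta_k$, and the loss of $\mathsf{KE}$ is at most $\Delta_k$.

For the lower bound, take $Q\prec_{\mathsf{DPO}}Q'$ with $(a_1,a_2,c)=(1-\varepsilon,\varepsilon,0)$ and $(a_1',a_2',c')=(1-\varepsilon-c^*,\varepsilon,c^*)$. Then $G(Q')-G(Q)\to\Delta_k$ as $\varepsilon\to0$.

Finally, the same $Q$ has a positive $\mathsf{ENT}_z$-value and a gain that tends to $0$. A query with equal $a_i$ and $c=1/z$ has value $0$ and gain $(1-1/z)\log k$. Both queries can be realized on one set $V$ by splitting a hypothesis of mass $\varepsilon$ off the non-predicting class of the latter. ∎

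## 4 CONCLUSIONS

We have turned the DPO compliance and superiority conditions of [11, Prop. 5] into exact ones and have determined what compliance costs. Even when tuned optimally, the linearly penalized entropy can forgo nearly all information gain and can need $\Theta(n/\log n)$ times the optimal number of queries. No other penalty on entropy or the Gini index brings this factor below the order $\sqrt n$.

The harmonic measure $4ab/(a+b)$ needs no parameter, ranks strong queries as entropy does, and satisfies the DPO for every prior. It also attains the least possible loss and the optimal order of overhead. The overhead guarantee assumes that the whole version space is known. Extending it to learners that see only a sample of the version space remains open.
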